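# Last-Iterate Rates of SGD on Arbitrary Sets of Stopping Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of the last iterate of stochastic gradient descent (SGD) depends on what is known about the stopping time. On convex Lipschitz objectives, the optimal rate is $T^{-1/2}$ for one prescribed time and $\sqrt{\log T/T}$ when every time must be served. We determine the optimal rate for every set of stopping times. If the gaps between the stopping times up to $T$ have lengths $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$, put $\Lambda=\sum_r\ell_{(r)}/\log(er)$. The optimal rate is $\Lambda^{-1/2}$ for convex objectives and $\Lambda^{-1}$ for strongly convex objectives. Our schedule needs to know only the next stopping time, while the lower bounds allow exact subgradients and full knowledge of the set. It follows that a set supports the known-horizon rate exactly when each of its elements is preceded by a gap of proportional length. We also settle a question of Kornowski and Shamir on the density of optimal stopping times. The smallest achievable density of times with error above $K/\sqrt T$ is $\Theta(K^{-2})$, so optimal times can have density close to one but never equal to one.

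## 1 Introduction

Large models are often needed at several training budgets. Learning-rate schedules with repeated cooldowns supply these models from one run, and their behavior resembles last-iterate bounds from nonsmooth convex optimization [LH17, WLW+24, SHT+25]. This raises a basic question about SGD: how much accuracy is lost when one schedule must serve many stopping times?

The two extreme cases are understood. For a known horizon $T$, suitable schedules attain the optimal rates $T^{-1/2}$ on convex Lipschitz objectives and $T^{-1}$ on strongly convex ones [JNN19]. When every iteration is a possible stopping time, the optimal rates are $\sqrt{\log T/T}$ [KS26] and $\log T/T$ [dF26].

Much less is known in between. Doubling recovers the known-horizon rate at the powers of two. Kornowski and Shamir [KS26, Section 6] asked whether this sparsity is inevitable: *must every sequence of optimally converging stopping times have density zero?* They noted that a positive answer would show that suboptimal times have positive density.

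We answer this by solving the problem for an arbitrary set $\mathcal T=\{T_1<T_2<\cdots\}$. Put $T_0=0$ and $\ell_j=T_j-T_{j-1}$. Sort the first $n$ gap lengths as $\ell_{(1)}\ge\cdots\ge\ell_{(n)}$ and define the *effective horizon*
$$
\Lambda_n=\sum_{r=1}^n\frac{\ell_{(r)}}{\log(er)}. \tag{1.1}
$$

**Contributions.** We prove three groups of results.

- **Optimal rates for convex objectives.** One schedule has error $O(\Lambda_n^{-1/2})$ at every $T_n$, and it needs to be told only the next stopping time. Every schedule with this guarantee has error $\Omega(\Lambda_n^{-1/2})$ at every $T_n$ (Theorem 4.2). In particular, $k$ stopping times cost a factor $\Theta(\sqrt{\log(ek)})$ in the worst case.
- **Optimal rates for strongly convex objectives.** The same construction attains $O(\Lambda_n^{-1})$, and no schedule attains $o(\Lambda_n^{-1})$ (Proposition 5.1 and Theorem 5.2).
- **Gaps and density.** We characterize the sets that support the known-horizon rate (Theorem 6.1). The question of [KS26] has a negative answer, but suboptimal times do always have positive density. We determine the smallest such density up to constants (Theorem 6.3).

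We know of no earlier matching bounds for general sets of stopping times. Table 1 compares the results.

*Table 1: Optimal last-iterate rates, up to constants.*

| Work | Stopping times | Convex | Strongly convex |
|---|---|---|---|
| Jain et al. [JNN19] | One time $T$ | $T^{-1/2}$ | $T^{-1}$ |
| Kornowski–Shamir [KS26] | All times | $\sqrt{\log T/T}$ | – |
| de Feo [dF26] | All times | – | $\log T/T$ |
| **This work** | **Any set** | $\Lambda_n^{-1/2}$ | $\Lambda_n^{-1}$ |

Section 2 discusses earlier work, and Section 3 gives the model and basic estimates. Sections 4 and 5 treat the two objective classes. Section 6 studies gaps and density. The appendices contain the proofs.

## 2 Related Work

**Known and unknown horizons.** Standard schedules lose a logarithmic factor in the last iterate [SZ13, HLPR19]. Jain et al. [JNN19] remove it for a known horizon, and linear decay does so in the convex case [ZG23, DCMM23]. The closest works to ours are [KS26, dF26], which treat $\mathcal T=\mathbb N$. Our results recover their rates as special cases. All these lower bounds concern plain SGD, since averaging can avoid the loss [Cut19].

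**Bounds for general schedules.** Upper bounds of the form in Lemma 3.3 are known [DCMM23, LZ24]. We include a proof by the suffix-averaging method of [SZ13]. The hard instance in Lemma 3.4 adapts [KS26, Lemma 9], which builds on [HLPR19]. Kornowski and Shamir also combine such instances over a range of stopping times. Our main new steps are an entropy inequality for arbitrary gaps and a feedback schedule that matches it.

**Density-one guarantees.** For gradient norms in smooth convex optimization, Vernimmen and Glineur [VG26] obtain near-optimal rates on a density-one set by alternating short runs with long pauses. The set in the easy half of Theorem 6.3 follows their pattern. The other half shows that this pattern is optimal up to constants for SGD.

**Cooldowns and restarts.** Repeated decay is used in [LH17, WLW+24], and geometric phases for strongly convex objectives go back to [HK14]. Our schedule also consists of repeated decays. The issue we resolve is how large each should be when the gaps are irregular.

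## 3 Preliminaries

### 3.1 Problem Setup and SGD Update

A *schedule* is a deterministic sequence $\eta_1,\eta_2,\ldots\ge0$. On a closed convex set $\mathcal X\subset\mathbb R^d$, SGD starts from $x_0\in\mathcal X$ and iterates
$$
x_t=\Pi_{\mathcal X}(x_{t-1}-\eta_tg_t).
$$

**Assumption 3.1 (Objectives and oracle).** The objective $f$ is convex and $G$-Lipschitz on $\mathcal X$. Conditionally on the past, $g_t$ has mean in $\partial f(x_{t-1})$ and second moment at most $G^2$. In the *convex class*, $\mathcal X$ has diameter at most $D$. In the *strongly convex class*, $f$ is $\mu$-strongly convex.

We rescale so that $G=D=1$ or $G=\mu=1$. In the original units, errors are multiplied by $DG$ or $G^2/\mu$. Set $\alpha=1/2$ for the convex class and $\alpha=1$ for the strongly convex class.

The worst-case error of a schedule is
$$
\mathcal E_T=\sup\ \big(\mathbb E f(x_T)-\min_{\mathcal X}f\big).
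$$
As in [KS26], the supremum is taken separately for each $T$, over all dimensions, instances, and valid subgradient sequences. We have $\mathcal E_T\le1$ in the convex class and $\mathcal E_T\le2$ in the strongly convex class. All our lower bounds use exact subgradients.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change between statements and are not optimized.

### 3.2 Properties of the Effective Horizon

Formula (1.1) defines $\Lambda$ for any finite list of lengths. By the rearrangement inequality, $\Lambda$ is the maximum of $\sum_r\ell_{\pi(r)}/\log(er)$ over all orderings $\pi$. It therefore increases when a length is enlarged or a new one is added. We put $\Lambda_0=0$.

**Lemma 3.2 (Size of the effective horizon).** *For $n$ lengths with sum $T$ and maximum $\ell_{\max}$,*
$$
\max\Big\{\ell_{\max},\frac{T}{\log(en)}\Big\}\le\Lambda\le\frac{4T}{\log(eT/\ell_{\max})}.
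$$

For example, $\Lambda_n\asymp T_n$ for the powers of two, and $\Lambda_n\asymp T_n/\log T_n$ for the squares. The set $\{\lceil e^{\sqrt j}\rceil\}$ has $\Lambda_n\asymp T_n/\log\log T_n$.

### 3.3 Error Bounds for General Schedules

For nonnegative numbers $a_s,\ldots,a_T$, define the *mass* $U$, the *energy* $Q$, and the *tail energy* $\Psi_t$ by
$$
U=\sum_{u=s}^Ta_u,\qquad Q=\sum_{u=s}^Ta_u^2,\qquad
\Psi_t=\sum_{u=s}^t\frac{a_u^2}{a_u+\cdots+a_t}\quad(s\le t\le T),
$$
with $0/0=0$. The tail energy controls the error from both sides.

**Lemma 3.3 (Upper bound).** *Let $1\le s\le T$ and $a_t=\eta_t>0$ for $s\le t\le T$. For a minimizer $x^*$,*
$$
\mathbb Ef(x_T)-f(x^*)\le\frac{\mathbb E\|x_{s-1}-x^*\|^2}{2U}+\frac32\Psi_T .
$$

For the converse, put $\eta_0=\infty$. This represents the free choice of initial point. A *window* at $T$ is a sequence of finite numbers $a_s,\ldots,a_T$ with $0\le s\le T$, $0<a_s\le\eta_s$, and $a_t=\eta_t$ for $t>s$.

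A window is *admissible* if $Q\le1$ in the convex class, or $U\le1/4$ in the strongly convex class. It is *full* if equality holds. A full window exists at every $T$: extend backwards until the threshold is reached, then shorten the earliest step.

**Lemma 3.4 (Lower bound).** *In an admissible window, $\Psi_t\le144\,\mathcal E_t$ for all $s\le t\le T$.*

Since $\Psi_T\ge Q/U$, we always have $\mathcal E_T>0$. Moreover, if $\mathcal E_T\le\varepsilon$, then the full window at $T$ satisfies
$$
U\ge\kappa\,\varepsilon^{1-1/\alpha},\qquad U^2/Q\ge\kappa\,\varepsilon^{-1/\alpha},\qquad\kappa:=144^{-2}. \tag{3.1}
$$
Appendix A proves the three lemmas.

## 4 Last-Iterate Rates in the Convex Setting

A small error at $T_n$ requires a large total step size before $T_n$. Small errors at the earlier stopping times limit that total. We first quantify this conflict.

**Proposition 4.1 (A constraint on every schedule).** *In the convex class, suppose $\mathcal E_{T_j}\le\varepsilon_j$ for $j\le n$, where $\varepsilon_1\ge\cdots\ge\varepsilon_n$. Then*
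$$
\varepsilon_n\sum_{j=1}^n\varepsilon_j(\Lambda_j-\Lambda_{j-1})\ge c. \tag{4.1}
$$

The choice $\varepsilon_j\asymp\Lambda_j^{-1/2}$ makes (4.1) tight for every $n$, and it can be attained.

**Theorem 4.2 (Optimal convex rate).** *Let $\mathcal T$ be any finite or infinite set of stopping times. In the convex class, the following hold.*

1. *There is a schedule with $\mathcal E_{T_n}\le C\Lambda_n^{-1/2}$ for all $n$. Its steps up to time $T_n$ are positive and depend only on $T_1,\ldots,T_n$.*
2. *If a schedule has $\mathcal E_{T_j}\le K\Lambda_j^{-1/2}$ for all $j\le n$, then $\mathcal E_{T_n}\ge cK^{-1}\Lambda_n^{-1/2}$.*
3. *If $\mathcal T$ is infinite, every schedule has $\limsup_n\sqrt{\Lambda_n}\,\mathcal E_{T_n}\ge c$.*

Thus neither the order of the gaps nor knowledge of later stopping times affects the rate. Part 2 also strengthens the result of [KS26] for $\mathcal T=\mathbb N$. A schedule with the optimal anytime rate has error of order $\sqrt{\log T/T}$ at every $T\ge2$.

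**Corollary 4.3 (The cost of $k$ stopping times).** *For any $k$ stopping times, some schedule has $\mathcal E_T\le C\sqrt{\log(ek)/T}$ at all of them. For $\mathcal T=\{\ell,2\ell,\ldots,k\ell\}$, every schedule has $\max_{T\in\mathcal T}\sqrt T\,\mathcal E_T\ge c\sqrt{\log(ek)}$.*

### 4.1 Proof Sketch: Entropy Averaging and Feedback Scheduling

For the lower bound, we cut a window into blocks and average the tail energies at their ends. Weighting each by the mass of the *next* block produces an entropy, which gives the following estimate.

**Lemma 4.4 (Block mass bound).** *Consider consecutive blocks of a window, with total mass $M$. Suppose $\Psi_t\le y$ at the last index of each block. Then every subfamily of these blocks has mass at most $\sqrt{2yM\Lambda}$, where $\Lambda$ is the effective horizon of the lengths in that subfamily.*

For the upper bound, we need a schedule whose mass is comparable to the effective horizon and whose tail energy is small at every stopping time. The construction covers both values of $\alpha$ and has three steps.

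*Segments and phases.* Maintain a clock with $N_0=1$. At the start of segment $j$, let $\Delta\ge1$ be the number of steps to the next stopping time. Set the segment length $\lambda_j$ and advance the clock by
$$
\lambda_j=\min\{\Delta,\lceil N_{j-1}\rceil\},\qquad
w_j=\frac{\lambda_j}{\log(e+N_{j-1}/\lambda_j)},\qquad N_j=N_{j-1}+w_j .
$$
Segment $j$ belongs to *phase* $i$ if $4^i\le N_j<4^{i+1}$. Every stopping time ends a segment.

*Masses.* Renumber the segments of the current phase as $1,2,\ldots$. Given $m_1,\ldots,m_{J-1}$, let $m_J$ be the smallest positive solution of
$$
P_J+4\sqrt{m_J/w_J}=1,\qquad P_J:=\sum_{j=1}^J\frac{m_j^2/\lambda_j}{m_j+\cdots+m_J}. \tag{4.2}
$$
Here $P_J$ is a blockwise tail energy, and $P_0=0$. The rule reduces the next mass when $P_J$ approaches one.

*Steps.* A segment in phase $i$ with length $\lambda$ and mass $m$ uses the linearly decaying steps
$$
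\gamma_i\,m\,\frac{2r}{\lambda(\lambda+1)},\quad r=\lambda,\lambda-1,\ldots,1,\qquad\text{where }\gamma_i=A4^{-\alpha i},\ \ A=3072. \tag{4.3}
$$

The main point is that the feedback in (4.2) loses only a constant factor in total mass.

**Lemma 4.5 (Feedback preserves mass).** *Rule (4.2) is well defined. For every $J$ in a phase, $P_J<1$ and $\sum_{j\le J}m_j\ge\frac1{32}\sum_{j\le J}w_j$.*

The proof charges each excursion of $P_J$ above a level to the segments within that excursion, in the style of good-$\lambda$ inequalities [BG70]. It yields the estimates needed for Lemma 3.3.

**Lemma 4.6 (Schedule estimates).** *Let $T$ end a segment in phase $i\ge1$. The steps from the beginning of phase $i-1$ through $T$ satisfy*
$$
U\ge32\cdot4^{(1-\alpha)(i-1)},\qquad\Psi_T\le8\gamma_{i-1}.
$$
*Moreover, at each stopping time $T_n$ the clock is at least $\Lambda_n/6$.*

For $\alpha=1/2$, both terms in Lemma 3.3 are then $O(2^{-i})=O(\Lambda_n^{-1/2})$. Appendix B gives the full proofs.

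## 5 Last-Iterate Rates under Strong Convexity

Under strong convexity, a constant total step size reduces the effect of earlier errors by a constant factor. The effective horizon limits how often this can happen.

**Proposition 5.1 (Strongly convex barrier).** *In the strongly convex class, every infinite $\mathcal T$ and every schedule satisfy $\limsup_n\Lambda_n\mathcal E_{T_n}\ge c$.*

**Theorem 5.2 (Optimal strongly convex rate).** *In the strongly convex class, schedule (4.3) with $\alpha=1$ satisfies $\mathcal E_{T_n}\le C/\Lambda_n$ for every $\mathcal T$ and every $n$.*

### 5.1 Proof Sketch: Mass per Doubling of the Effective Horizon

Suppose the error is eventually at most $K/\Lambda_n$, with $K$ small. Lemma 4.4 then allows only $O(K)$ mass each time $\Lambda_n$ doubles. On a quadratic branch, the error decays no faster than $\Lambda_n^{-O(K)}$, which is a contradiction. Conversely, Lemma 4.6 supplies a large constant mass in each phase, so the error contracts geometrically across phases. The details are in Appendix C.

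## 6 Gaps and Density of Optimal Stopping Times

The results of this section hold for both classes. We say that $\mathcal T$ *supports the optimal rate* if some schedule satisfies $\sup_{T\in\mathcal T}T^\alpha\mathcal E_T<\infty$.

### 6.1 Linear Gaps and Optimal Rates

**Theorem 6.1 (Gap criterion).** *A set $\mathcal T$ supports the optimal rate if and only if*
$$
\inf_n\frac{\max_{j\le n}(T_j-T_{j-1})}{T_n}>0 .
$$

The criterion is the same in both classes, and sparsity does not imply it. The set $\{\lceil e^{\sqrt j}\rceil\}$ has only $O(\log^2T)$ elements below $T$ and fails it.

### 6.2 Sharp Density Bounds

Even one optimal stopping time forces many earlier times to lose a full logarithm.

**Proposition 6.2 (Logarithmic peaks).** *If $\mathcal E_T\le KT^{-\alpha}$, then at least $cK^{-1/\alpha}T$ indices $t\in\{0,\ldots,T\}$ satisfy*
$$
\mathcal E_t\ge cK^{1-1/\alpha}\,T^{-\alpha}\log(eT).
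$$

Let $\mathcal B_K=\{t\ge1:\mathcal E_t>Kt^{-\alpha}\}$. Its lower and upper densities are the limit inferior and limit superior of $|\mathcal B_K\cap[1,n]|/n$.

**Theorem 6.3 (Density of suboptimal times).** *Let $K\ge1$. For every schedule, $\mathcal B_K$ has lower density at least $cK^{-1/\alpha}$. For some schedule, $\mathcal B_K$ has upper density at most $CK^{-1/\alpha}$.*

Optimal stopping times can therefore have lower density arbitrarily close to one, which answers the question of [KS26] in the negative. They cannot have density one, or even upper density one. Appendix D proves these statements.

## Appendix A. Supporting Results for Section 3: Preliminaries

### A.1 Proof of Lemma 3.2

The lower bounds are immediate. Put $\rho=T/\ell_{\max}\ge1$. The ranks $r\le\sqrt\rho$ contribute at most $T/\sqrt\rho\le2T/\log(e\rho)$. Every other rank has $\log(er)\ge\frac12\log(e\rho)$, so these ranks also contribute at most $2T/\log(e\rho)$. ∎

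### A.2 Proof of Lemma 3.3

Write $\Psi=\Psi_T$. Replace $\eta_{T+1}$ by $\Psi$, which does not affect $x_0,\ldots,x_T$. For $s\le k\le T+1$, put
$$
\delta_k=\mathbb Ef(x_{k-1})-f(x^*),\quad S_k=\sum_{t=k}^{T+1}\eta_t,\quad Q_k=\sum_{t=k}^{T+1}\eta_t^2,\quad \bar\delta_k=\frac1{S_k}\sum_{t=k}^{T+1}\eta_t\delta_t .
$$
For any $z\in\mathcal X$ determined before step $t$, nonexpansiveness of the projection gives
$$
2\eta_t\,\mathbb E[f(x_{t-1})-f(z)]\le\mathbb E\|x_{t-1}-z\|^2-\mathbb E\|x_t-z\|^2+\eta_t^2 .
$$
Sum from $s$ with $z=x^*$, and from $k$ with $z=x_{k-1}$. Writing $d_s^2=\mathbb E\|x_{s-1}-x^*\|^2$, we obtain
$$
\bar\delta_s\le\frac{d_s^2+Q_s}{2S_s},\qquad\bar\delta_k-\delta_k\le\frac{Q_k}{2S_k}.
$$
Hence, for $k\le T$,
$$
\bar\delta_{k+1}-\bar\delta_k=\frac{\eta_k(\bar\delta_k-\delta_k)}{S_{k+1}}\le\frac{Q_k}2\Big(\frac1{S_{k+1}}-\frac1{S_k}\Big).
$$
Summation by parts gives
$$
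\delta_{T+1}=\bar\delta_{T+1}\le\frac{d_s^2}{2S_s}+\frac12\sum_{k=s}^T\frac{\eta_k^2}{S_{k+1}}+\frac\Psi2 .
$$
Let $R_k=S_k-\Psi$. For $k\le T$, either $\eta_k\le R_{k+1}$ or $\eta_k\le2\eta_k^2/R_k\le2\Psi$. In both cases $R_k\le2S_{k+1}$. The last sum is therefore at most $2\Psi$. Since $S_s\ge U$, the lemma follows. ∎

### A.3 Proof of Lemma 3.4

A prefix of an admissible window is admissible, so it suffices to take $t=T$. Write $\Psi=\Psi_T>0$, $R_j=a_j+\cdots+a_T$, and $I=\{j:R_j\ge\Psi/2\}$. The indices outside $I$ form a suffix of mass less than $\Psi/2$, and $a_j^2/R_j\le a_j$. Therefore
$$
\sum_{j\in I}\frac{a_j^2}{R_j}\ge\frac\Psi2,\qquad\sum_{j\in I}\frac{a_j^2}{R_j^2}\le2. \tag{A.1}
$$

*The instance.* Take orthonormal vectors $\mathbf e_s,\ldots,\mathbf e_{T+1}$. Put $p_j=a_j/(12R_j)$ for $j\in I$ and $p_j=0$ otherwise. Put $b_s=a_s/(3\eta_s)$, which is zero if $s=0$, and $b_j=1/3$ for $j>s$. For $s\le t\le T+1$, define
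$$
v_t=\sum_{j=s}^{t-1}p_j\mathbf e_j-b_t\mathbf e_t,\qquad
f(x)=\max\Big\{0,\max_t\langle v_t,x\rangle\Big\}+\frac\nu2\|x\|^2 .
$$
Here $\nu=0$ in the convex class and $\nu=1$ in the strongly convex class. Let $\mathcal X$ be the ball of radius $1/2$ about the origin. By (A.1), $\|v_t\|^2\le1/72+1/9=1/8$. Thus $f$ belongs to the required class, and $\min f=f(0)=0$. Admissibility gives $Q\le1$ and $\nu U\le1/4$ in both classes.

*The trajectory.* If $s=0$, start at $a_0\mathbf e_0/3$. Otherwise start at the origin, return the zero subgradient before step $s$, and return $v_s$ at step $s$. In either case $x_s=a_s\mathbf e_s/3$.

We show by induction on $t\in[s,T]$ that $x_t$ is supported on coordinates $s,\ldots,t$, with
$$
a_j/6\le x_t(j)\le a_j/3\qquad(s\le j\le t). \tag{A.2}
$$
At such a point, $v_{t+1}$ attains the maximum in $f$. We may therefore return $g_{t+1}=v_{t+1}+\nu x_t$. The unprojected update creates the new coordinate $a_{t+1}/3$. Each older coordinate $j$ does not increase, and its total decrease since step $j$ is at most
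$$
R_j\,(p_j+\nu a_j/3)\le a_j/12+a_j/12 .
$$
The new point thus satisfies (A.2). Its norm is at most $\sqrt Q/3<1/2$, so the projection is inactive. This completes the induction.

Finally, (A.1) and (A.2) give
$$
f(x_T)\ge\sum_jp_jx_T(j)\ge\frac1{72}\sum_{j\in I}\frac{a_j^2}{R_j}\ge\frac{\Psi}{144}.\qquad∎
$$

## Appendix B. Proofs for Section 4: Convex Rates

### B.1 Proof of Lemma 4.4

Assume $M>0$. Let the blocks have lengths $\lambda_j$, masses $m_j$, and energies $q_j$ for $1\le j\le n$. Write $M_{j,J}=m_j+\cdots+m_J$. Terms with $m_j=0$ are omitted from the sums over $j$ below. The hypothesis implies
$$
\sum_{j\le J}\frac{q_j}{M_{j,J}}\le y\qquad(1\le J\le n).
$$
Multiply inequality $J$ by $m_{J+1}$ when $J<n$, multiply inequality $n$ by $M$, and add. The weights total at most $2M$. Using $x\ge\log(1+x)$ and $x\ge1+\log x$, the coefficient of $q_j$ is
$$
\sum_{J=j}^{n-1}\frac{m_{J+1}}{M_{j,J}}+\frac M{M_{j,n}}
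\ge\log\frac{M_{j,n}}{m_j}+1+\log\frac M{M_{j,n}}=\log\frac{eM}{m_j}.
$$
We obtain the entropy inequality $\sum_jq_j\log(eM/m_j)\le2yM$.

Since $m_j\le\sqrt{\lambda_jq_j}$, the Cauchy–Schwarz inequality gives, for any subfamily $\mathcal J$,
$$
\Big(\sum_{j\in\mathcal J}m_j\Big)^2\le2yM\sum_{j\in\mathcal J}\frac{\lambda_j}{\log(eM/m_j)} .
$$
The $r$th largest mass in $\mathcal J$ is at most $M/r$. Hence the last sum is at most the effective horizon of $(\lambda_j)_{j\in\mathcal J}$. ∎

We will use the following consequence. Cut an admissible window that ends at a stopping time into blocks, using the stopping times as endpoints. The block ending at $T_j$ has length at most $2\ell_j$, where the factor two allows for index $0$. Suppose a run of consecutive blocks ends at $T_j$, and $\mathcal E_t\le\varepsilon$ at all its endpoints. Lemmas 3.4 and 4.4 show that its mass satisfies $M^2\le2(144\varepsilon)M(2\Lambda_j)$. That is,
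$$
M\le576\,\varepsilon\Lambda_j. \tag{B.1}
$$

### B.2 Proof of Proposition 4.1

Take the full window at $T_n$. By (3.1), $U\ge\kappa/\varepsilon_n$. For each integer $i$, the indices $j$ with $2^{i-1}<\varepsilon_j\le2^i$ are consecutive. When there are any, let $j_i$ be the last. Applying (B.1) to each group gives
$$
U\le576\sum_i2^i\Lambda_{j_i}=576\sum_{j=1}^n(\Lambda_j-\Lambda_{j-1})\sum_{i:\,j_i\ge j}2^i .
$$
If $j_i\ge j$, then $2^{i-1}<\varepsilon_j$. The inner sum is therefore at most $4\varepsilon_j$, which proves (4.1). ∎

### B.3 Proof of Lemma 4.5

*Existence.* As $m_J\downarrow0$, the left side of (4.2) tends to $P_{J-1}$, which is below one by induction. At $m_J=w_J/16$, it exceeds one. By continuity, a smallest positive solution exists. Writing $\sigma_J=1-P_J$, we have
$$
0<\sigma_J<1,\qquad m_J=w_J\sigma_J^2/16. \tag{B.2}
$$

*The clock increments.* In phase $i$, put $W=4^{i+1}$, so that $\sum_jw_j\le W$. Consider a segment of length $\lambda$ that starts at clock value $N$. Let $L=\log(e+N/\lambda)\ge1$ and $w=\lambda/L$. Since $W\le4(N+w)$,
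$$
W/w\le4(1+LN/\lambda)\le4Le^L .
$$
Thus $\log(eW/w)\le\log4+2L\le4L$. Every segment of the phase therefore satisfies
$$
w_j\le\lambda_j,\qquad w_j\log(eW/w_j)\le4\lambda_j. \tag{B.3}
$$

*Excursions.* Write $q_j=m_j^2/\lambda_j$ and $M_{j,J}=m_j+\cdots+m_J$. For every $z\ge0$,
$$
(P_J-z)_+\le\sum_{j\le J}\mathbf 1\{P_j>z\}\frac{q_j}{M_{j,J}}. \tag{B.4}
$$
To see this, suppose $P_J>z$, and let $k\in[0,J)$ be the last index with $P_k\le z$. The terms of $P_J$ with $j\le k$ total at most $P_k\le z$, because their denominators have grown. Every remaining index has $P_j>z$.

Let $\Phi(p)=(1-p)^{-2}-1$ on $[0,1)$. Then $\Phi(p)=\Phi'(0)p+\int_0^1\Phi''(z)(p-z)_+\,dz$ and $\Phi''\ge0$. Integrating (B.4) gives
$$
\sigma_J^{-2}-1\le\sum_{j\le J}\Phi'(P_j)\frac{q_j}{M_{j,J}}=\sum_{j\le J}\frac{2q_j}{\sigma_j^3M_{j,J}}. \tag{B.5}
$$

*Summation.* Fix the first $n$ segments of the phase, and put $M=M_{1,n}\le W/16$. Comparison with an integral gives $\sum_{J=j}^nm_J/M_{j,J}\le\log(eM/m_j)$. By (B.2) and (B.3),
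$$
q_j\log\frac{eM}{m_j}
\le\frac{m_j\sigma_j^2}{16}\,\frac{w_j}{\lambda_j}\Big(\log\frac{eW}{w_j}+2\log\frac1{\sigma_j}\Big)
\le\frac{m_j\sigma_j^2}{16}\Big(4+2\log\frac1{\sigma_j}\Big)
\le\frac{m_j\sigma_j}4 .
$$
Multiply (B.5) by $m_J$ and sum over $J\le n$. This yields
$$
\sum_{j\le n}\frac{m_j}{\sigma_j^2}-M\le\frac12\sum_{j\le n}\frac{m_j}{\sigma_j^2}.
$$
Since $m_j/\sigma_j^2=w_j/16$, we conclude that $M\ge\sum_{j\le n}w_j/32$. ∎

### B.4 Proof of Lemma 4.6

*Mass.* We have $w_j\le\lceil N_{j-1}\rceil\le2N_{j-1}$. The clock thus grows by a factor of at most three per segment, and no phase is skipped. A completed phase $i$ starts from a clock value at most $4^i$ and ends at a value at least $4^{i+1}/3$. Its increments total at least $4^i/3$. By Lemma 4.5, its steps total at least
$$
\gamma_i4^i/96=32\cdot4^{(1-\alpha)i}.
$$
Applying this to phase $i-1$ gives the bound on $U$.

*Tail energy.* Consider segments $j\le J$ of phase $i$, and the step of segment $j$ indexed by $r$ in (4.3). The steps from this one through the end of segment $J$ total at least
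$$
\gamma_i\,\frac{r(r+1)}{\lambda_j(\lambda_j+1)}\,M_{j,J}.
$$
This step therefore contributes at most $4\gamma_im_j^2/(\lambda_j(\lambda_j+1)M_{j,J})$ to the tail energy. Summing over $r$ and $j$, phase $i$ contributes at most $4\gamma_iP_J<4\gamma_i$. Later steps only enlarge the denominators, so phase $i-1$ contributes at most $4\gamma_{i-1}$. Hence $\Psi_T\le8\gamma_{i-1}$.

*Clock.* Let $N$ be the clock value at $T_n$. Consider the gap of rank $r$, with length $\ell$. If $\ell<N/r^2$, it contributes less than $N/r^2$ to $\Lambda_n$. Such gaps contribute at most $2N$ in total.

Now suppose $\ell\ge N/r^2$. Each segment of the gap except the last has $\lambda_j\ge N_{j-1}$, so $w_j\ge\lambda_j/2$. If these segments cover at least half the gap, the clock gains at least $\ell/4$. Otherwise the last segment has length at least $\ell/2$, and the clock gains at least
$$
\frac{\ell}{2\log(e+2r^2)}\ge\frac{\ell}{4\log(er)} .
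$$
In either case, the gap contributes to $\Lambda_n$ at most four times its clock gain. Thus $\Lambda_n\le2N+4N$. ∎

### B.5 Proof of Theorem 4.2

For part 1, use (4.3) with $\alpha=1/2$. By construction, its steps are positive and use no stopping time beyond the next one. Suppose $T_n$ lies in phase $i$. For $i\ge1$, Lemmas 3.3 and 4.6 give
$$
\mathcal E_{T_n}\le\frac{2^{-(i-1)}}{64}+12A\,2^{-(i-1)} .
$$
For $i=0$, use $\mathcal E_{T_n}\le1$. Since $\Lambda_n\le6\cdot4^{i+1}$, part 1 follows.

For part 2, apply (4.1) with $\varepsilon_j=K\Lambda_j^{-1/2}$ for $j<n$ and $\varepsilon_n=\mathcal E_{T_n}$. Since $\sum_{j\le n}(\Lambda_j-\Lambda_{j-1})\Lambda_j^{-1/2}\le2\sqrt{\Lambda_n}$, we obtain $2K\sqrt{\Lambda_n}\,\mathcal E_{T_n}\ge c$.

For part 3, suppose $K\le1$ and $\mathcal E_{T_j}\le K\Lambda_j^{-1/2}$ for all $j>j_0$. Use these bounds in (4.1), with $\varepsilon_j=1$ for $j\le j_0$. Then
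$$
K\Lambda_n^{-1/2}\big(\Lambda_{j_0}+2K\sqrt{\Lambda_n}\big)\ge c\qquad(n>j_0).
$$
Because $\Lambda_n\ge n/\log(en)\to\infty$, this forces $2K^2\ge c$. ∎

### B.6 Proof of Corollary 4.3

The upper bound follows from Theorem 4.2 and Lemma 3.2. For equal gaps, $\Lambda_j-\Lambda_{j-1}=\ell/\log(ej)$. If $\mathcal E_{j\ell}\le K/\sqrt{j\ell}$ for all $j\le k$, then (4.1) gives
$$
c\le\frac{K^2}{\sqrt k}\sum_{j=1}^k\frac1{\sqrt j\,\log(ej)}\le K^2\Big(2k^{-1/4}+\frac4{\log(ek)}\Big)\le\frac{CK^2}{\log(ek)} ,
$$
where we split the sum at $j=\sqrt k$. ∎

## Appendix C. Proofs for Section 5: Strongly Convex Rates

### C.1 Proof of Proposition 5.1

Suppose that $\mathcal E_{T_n}\le K/\Lambda_n$ for all large $n$, with $K=1/11520$. Group the gaps $(T_{n-1},T_n]$ according to the integer $i$ with $2^i\le\Lambda_n<2^{i+1}$. Let $M_i$ be the total step size in group $i$.

If $M_i>0$, the group contains an admissible window of mass $\min\{M_i,1/4\}$ that ends at the group's last stopping time. For large $i$, (B.1) gives
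$$
\min\{M_i,1/4\}\le576\cdot K2^{-i}\cdot2^{i+1}=1/10 .
$$
Hence $M_i\le1/10$ for all large $i$. In particular, the steps are eventually at most $1/10$, and
$$
\sum_{t=1}^{T_n}\eta_t\le C_\eta+\tfrac1{10}\log_2\Lambda_n
$$
for a constant $C_\eta$ independent of $n$.

Let $s\ge0$ be the last index with $\eta_s>1/10$, recalling that $\eta_0=\infty$. Consider $f(x)=x^2/2+\max\{0,-x\}/2$ on $[-1/2,1/2]$, which belongs to the class. We arrange that $x_s=1/20$. If $s=0$, start there. Otherwise remain at the origin until step $s$, and then return $-1/(20\eta_s)\in\partial f(0)$.

For $T_n>s$ we then have $x_{T_n}=\frac1{20}\prod_{t=s+1}^{T_n}(1-\eta_t)$. Since $1-u\ge e^{-2u}$ on $[0,1/10]$,
$$
\mathcal E_{T_n}\ge\frac1{800}\exp\Big(-4\sum_{t=1}^{T_n}\eta_t\Big)\ge\frac{e^{-4C_\eta}}{800}\,\Lambda_n^{-0.6}.
$$
As $\Lambda_n\to\infty$, this contradicts the assumed bound. ∎

### C.2 Proof of Theorem 5.2

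We show by induction that $\mathcal E_T\le96A\,4^{-i}$ at every segment end $T$ in phase $i$. For $i\le1$, this follows from $\mathcal E_T\le2$.

For $i\ge2$, let $s$ be the first step of phase $i-1$, so that $s-1$ ends phase $i-2$. Strong convexity gives $\mathbb E\|x_{s-1}-x^*\|^2\le2\mathcal E_{s-1}$. By Lemmas 3.3 and 4.6,
$$
\mathcal E_T\le\frac{\mathcal E_{s-1}}{32}+12\gamma_{i-1}\le48A\,4^{-i}+48A\,4^{-i}.
$$
This completes the induction. The theorem follows because $\Lambda_n\le6\cdot4^{i+1}$ when $T_n$ lies in phase $i$. ∎

## Appendix D. Proofs for Section 6: Gaps and Density

### D.1 Proof of Theorem 6.1

Sufficiency follows from $\Lambda_n\ge\max_{j\le n}\ell_j$ and Theorems 4.2 and 5.2.

Conversely, suppose $\mathcal E_t\le Kt^{-\alpha}$ on $\mathcal T$. Take the full window at $T=T_n$ and cut it at the stopping times. With $\theta=\kappa K^{-1/\alpha}$, (3.1) gives
$$
U\ge\theta KT^{1-\alpha},\qquad U^2/Q\ge\theta T .
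$$
Put $t_0=\theta T/8$. If any block ends before $t_0$, then $t_0>1$, and such blocks together contain at most $t_0+1\le2t_0$ indices. Their mass is at most $\sqrt{2t_0Q}\le U/2$.

The remaining blocks have errors at most $Kt_0^{-\alpha}$ at their endpoints. By (B.1),
$$
\theta KT^{1-\alpha}/2\le U/2\le576K(\theta T/8)^{-\alpha}\Lambda_n .
$$
Thus $\Lambda_n\ge\beta T_n$ for some $\beta>0$ independent of $n$. Lemma 3.2 now gives $\max_{j\le n}\ell_j\ge e^{1-4/\beta}T_n$. ∎

### D.2 Proof of Proposition 6.2

Take the full window at $T$. Let $H$ be the effective horizon of $T+1$ unit lengths, so that $H\le8T/\log(eT)$ by Lemma 3.2. Put $y=U/(8H)$. Call an index $t$ of the window *high* if $\Psi_t>y$, and let $h$ be the number of high indices.

Cut the window after every index that is not high. This produces consecutive blocks, possibly followed by a final run of high indices. By Lemma 4.4, the blocks of length one have total mass at most $\sqrt{2yUH}=U/2$.

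In each longer block, all indices but the last are high. The longer blocks and the final run therefore contain at most $2h$ indices, and have mass at most $\sqrt{2hQ}$. It follows that $\sqrt{2hQ}\ge U/2$. By (3.1),
$$
h\ge\frac{U^2}{8Q}\ge\frac\kappa8K^{-1/\alpha}T .
$$
At each high index, Lemma 3.4 and (3.1) give
$$
\mathcal E_t>\frac y{144}\ge\frac{\kappa K^{1-1/\alpha}T^{1-\alpha}\log(eT)}{144\cdot64\,T}.\qquad∎
$$

### D.3 Proof of Theorem 6.3

*Lower bound.* Let $\theta=cK^{-1/\alpha}\le1$, with $c$ from Proposition 6.2, and let $n$ be large. If every integer in $(n/2,n]$ lies in $\mathcal B_K$, then $|\mathcal B_K\cap[1,n]|\ge n/2$.

Otherwise choose $T\in(n/2,n]$ outside $\mathcal B_K$. Proposition 6.2 supplies at least $\theta T$ indices, of which at least $\theta T/2-1$ exceed $\theta T/2$. At these indices,
$$
t^\alpha\mathcal E_t\ge c\,(\theta/2)^\alpha K^{1-1/\alpha}\log(eT)>K
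$$
once $n$ is large enough. In both cases $|\mathcal B_K\cap[1,n]|\ge\theta n/4-1$.

*Upper bound.* For $0<\delta\le1$, let
$$
\mathcal T=\mathbb N\setminus\bigcup_{i\ge0}\big(2^i,\ 2^i+\lceil\delta2^i\rceil\big).
$$
The complement has at most $2\delta n$ elements in $[1,n]$. If $2^{i+1}\le T_n<2^{i+2}$, then a gap of length at least $\delta2^i$ ends by time $T_n$. Thus $\Lambda_n\ge\delta T_n/4$ for all $n$, including the case $T_n=1$.

Theorems 4.2 and 5.2 give a schedule with $\mathcal E_T\le C(4/\delta)^\alpha T^{-\alpha}$ on $\mathcal T$. Choose $\delta=4(C/K)^{1/\alpha}$. If $\delta\le1$, then $\mathcal B_K$ is disjoint from $\mathcal T$ and has upper density at most $2\delta$. If $\delta>1$, the same density bound holds trivially. ∎
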